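\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\md}{\mathrm{d}}

\title{A Short Proof of the Nonasymptotic Bound for JALA-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Cuin, Carbone and Akyildiz (2025), a nonasymptotic bound for the particle method JALA-EM under a Polyak--\L ojasiewicz (P\L) condition. We keep the assumptions, constants and step-sizes of the original, and we treat the algorithm as it is run, with interaction and resampling. The key step is a single step of gradient \emph{ascent}. It shows that the assumptions force the marginal likelihood to be constant, so the error being bounded is zero. The theorem is therefore true, but degenerate. Two supplementary results describe what happens when the P\L\ condition is required only on a set containing the iterates. The bound then fails for JALA-EM itself, by an explicit example. A bound of the same form holds, again with a short proof, if the particles are regenerated at each iteration.
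\end{abstract}

\section{Introduction}

A latent variable model explains an observation $y$ through a hidden variable $x\in\R^{d_x}$ and a joint density $p_\theta(x,y)$, with parameter $\theta\in\R^{d_\theta}$. Put $U(\theta,x)=-\log p_\theta(x,y)$. Maximum marginal likelihood estimation (MMLE) fits the model by minimising
\begin{equation}\label{eq:V}
V(\theta)=-\log p_\theta(y)=-\log\int e^{-U(\theta,x)}\,\md x .
\end{equation}

The classical tool for this problem is the EM algorithm \citep{dempster}. It needs posterior expectations, which can be approximated by Langevin chains \citep{debortoli} or by particle systems \citep{kuntz}. The method JALA-EM of \citet{cuin25} uses Langevin particles carrying Jarzynski weights \citep{jarzynski,carbone}. The main theorem of that paper, its Theorem~1, bounds the expected optimality gap by a geometrically decaying term plus a term of order $1/N$, where $N$ is the number of particles.

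The only argument for this theorem that we know of is the original one. It combines a Jarzynski identity, a mean-squared error (MSE) bound for importance sampling, and two theorems of \citet{zoo} on biased stochastic gradient descent (SGD). The MSE bound treats the particles as independent, although they interact through the parameter. In later work, \citet{cuin26} point out this dependence for a class of methods that includes JALA-EM. They prove a rate for the scheme with exact expectations and leave finite $N$ open.

Our approach is closer to work on the restrictions imposed by global growth conditions. Bounded gradients are known to conflict with strong convexity \citep{nguyen}. \citet[Theorem~2.1]{masiha} show that an $L$-smooth function satisfying $f-\inf f\le\tau\|\nabla f\|^\alpha$ everywhere, with $1\le\alpha<2$, is constant. They do so by following the gradient flow upwards; see also \citet[Remark~3.6]{sontag} for a related obstruction. Our key step is a one-step form of the ascent argument, and its conclusion could also be deduced from their theorem. We claim no novelty for this principle. Our observation is that it proves the JALA-EM theorem outright.

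\medskip\noindent\textbf{Contributions.} Sections~\ref{sec:jala} and~\ref{sec:em} recall the sampler and the algorithm. Our results are as follows.
\begin{itemize}
\item In Section~\ref{sec:main}, we prove Theorem~1 of \citet{cuin25} as stated. The proof uses no Monte Carlo error estimate and no convergence theorem for SGD. It also shows that the theorem applies only when $V$ is constant.
\item In Section~\ref{sec:local}, we weaken the P\L\ condition so that $V$ may be nonconstant. We prove a bound for regenerated particles and give a counterexample for JALA-EM. The main proof does not depend on this section.
\end{itemize}

\section{Jarzynski-adjusted Langevin algorithm}\label{sec:jala}

Throughout, $\|\cdot\|$ is the Euclidean norm. Let $(U_k)_{k\ge0}$ be a fixed sequence of differentiable potentials with $Z_k=\int e^{-U_k(x)}\md x<\infty$, and let $h>0$. Starting from $X_0\sim e^{-U_0}/Z_0$ and $A_0=0$, the sampler iterates
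\begin{equation}\label{eq:jala}
\begin{aligned}
X_{k+1}&=X_k-h\nabla U_k(X_k)+\sqrt{2h}\,\xi_{k+1},\\
A_{k+1}&=A_k+\alpha_k(X_k,X_{k+1})-\alpha_{k+1}(X_{k+1},X_k),
\end{aligned}
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors and
\[
\alpha_k(x,x')=U_k(x)+\tfrac12\langle x'-x,\nabla U_k(x)\rangle+\tfrac h4\|\nabla U_k(x)\|^2 .
\]

\begin{proposition}[\citealp{carbone}]\label{prop:jar}
For every $k\ge 0$ and every measurable $\varphi$ that is nonnegative or bounded,
\[
\E\big[\varphi(X_k)e^{A_k}\big]=\frac1{Z_0}\int\varphi(x)e^{-U_k(x)}\,\md x .
\]
In particular, $\E[e^{A_k}]=Z_k/Z_0$.
\end{proposition}

Appendix~\ref{app:jar} contains the short proof, which is the backward-kernel argument of \citet{delmoral}. In the main theorem, this proposition serves only to check that a constant is finite.

\section{The JALA-EM algorithm for MMLE}\label{sec:em}

Let $U$ be differentiable, with the integral in \eqref{eq:V} finite for every $\theta$. Fix $\theta_0$ and a step-size $\gamma>0$. JALA-EM with SGD draws $X_0^1,\dots,X_0^N$ independently from $p_{\theta_0}(x|y)$ and sets $A_0^i=0$. Iteration $k$ has three steps.
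\begin{enumerate}
\item Compute
\begin{equation}\label{eq:g}
w_k^i=\frac{e^{A_k^i}}{\sum_{j=1}^N e^{A_k^j}},\qquad
g_k=\sum_{i=1}^N w_k^i\,\nabla_\theta U(\theta_k,X_k^i),\qquad
\theta_{k+1}=\theta_k-\gamma g_k .
\end{equation}
\item Advance each pair $(X_k^i,A_k^i)$ by \eqref{eq:jala}, using independent noises and the potentials $U_j=U(\theta_j,\cdot)$.
\item If the effective sample size $1/\sum_i(w_{k+1}^i)^2$ is below a given threshold, resample the particles and reset their log-weights to zero.
\end{enumerate}

As in \citet[Section~4.1]{cuin25}, the pair $(X_k,A_k)$ without a particle index denotes the process \eqref{eq:jala} with $U_k=U(\theta_k,\cdot)$, the parameter sequence being regarded as given. Thus $Z_k=e^{-V(\theta_k)}$.

\section{Nonasymptotic bounds}

\subsection{The main theorem}\label{sec:main}

We use the three assumptions of \citet{cuin25}, with their numbering.

\begin{description}
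\item[A1.] (i) $\sup_k\E[e^{2A_k}]<\infty$.

(ii) There are $M<\infty$ and a measurable set $B\subset\R^{d_x}$ with $\mathrm{Leb}(B)>0$ such that $U(\theta,x)\le M$ for all $\theta$ and all $x\in B$.

(iii) $\|\nabla_\theta U\|_\infty:=\sup_{\theta,x}\|\nabla_\theta U(\theta,x)\|_\infty<\infty$.
\item[A2.] $V$ is differentiable, $\nabla V$ is $L$-Lipschitz for some $L>0$, and $V\ge V_\star$ with $V_\star\in\R$.
\item[A3.] (P\L) There is $\mu>0$ such that $\|\nabla V(\theta)\|^2\ge2\mu\,(V(\theta)-V_\star)$ for all $\theta\in\R^{d_\theta}$.
\end{description}

Integrating $\nabla V$ along a segment, A2 gives the usual two-sided estimate
\begin{equation}\label{eq:taylor}
\big|V(\theta+z)-V(\theta)-\langle\nabla V(\theta),z\rangle\big|\le\tfrac L2\|z\|^2 .
\end{equation}

\begin{theorem}[{\citealp[Theorem~1]{cuin25}}]\label{thm:main}
Suppose that A1--A3 hold and that $0<\gamma\le\min\{1/(4L),2/\mu\}$. Then $C=\sup_k\E[e^{2A_k}]/(\E[e^{A_k}])^2$ is finite, and for every $k$ the iterates of JALA-EM satisfy
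\begin{equation}\label{eq:main}
\E[V(\theta_k)-V_\star]\le\Big(1-\frac{\gamma\mu}2\Big)^k\delta_0
+\frac{8L\gamma\|\nabla_\theta U\|_\infty^2C}{\mu N}
+\frac{4\|\nabla_\theta U\|_\infty^2C}{\mu N},
\end{equation}
where $\delta_0=V(\theta_0)-V_\star$.
\end{theorem}

\begin{proof}
By A1(ii), $e^{-V(\theta)}\ge e^{-M}\mathrm{Leb}(B)$ for every $\theta$, so $D=\sup_\theta\,(V(\theta)-V_\star)$ is finite. For any $\theta$, apply \eqref{eq:taylor} with $z=\nabla V(\theta)/L$, and then A3:
\begin{equation}\label{eq:ascent}
D\;\ge\;V(\theta+z)-V_\star
\;\ge\;V(\theta)-V_\star+\frac{\|\nabla V(\theta)\|^2}{2L}
\;\ge\;\Big(1+\frac\mu L\Big)\big(V(\theta)-V_\star\big).
\end{equation}
Taking the supremum over $\theta$ gives $D\ge(1+\mu/L)D$. As $0\le D<\infty$, we get $D=0$, that is, $V\equiv V_\star$.

Proposition~\ref{prop:jar} now gives $\E[e^{A_k}]=Z_k/Z_0=1$, so $C<\infty$ by A1(i). In \eqref{eq:main}, the left-hand side and $\delta_0$ are zero, and the remaining terms are nonnegative.
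\end{proof}

\begin{remark}
The argument gives $V(\theta_k)=V_\star$ on every sample path, so interaction and resampling need no separate treatment. Moreover, \eqref{eq:main} holds with any nonnegative number in place of $C$. The inequality is thus unaffected by how the expectations defining $C$ are interpreted.
\end{remark}

\begin{remark}\label{rem:G}
The degeneracy does not go away if A1(ii) is dropped. By A1(iii),
\[
G:=\sup_{\theta,x}\|\nabla_\theta U(\theta,x)\|\le\sqrt{d_\theta}\,\|\nabla_\theta U\|_\infty<\infty .
\]
Inserting $|U(\theta,x)-U(\theta',x)|\le G\|\theta-\theta'\|$ into \eqref{eq:V} shows that $V$ is $G$-Lipschitz. Then A3 gives $D\le G^2/(2\mu)$, and \eqref{eq:ascent} applies again.

Theorem~2 of \citet{cuin25} assumes A1, A2 and strong convexity of $V$. A Lipschitz function on $\R^{d_\theta}$ cannot be strongly convex, so that theorem holds vacuously.
\end{remark}

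\subsection{Nonconstant marginal likelihoods}\label{sec:local}

The natural way to admit a nonconstant $V$ is to localise A3.

\begin{description}
\item[A3$'$.] The inequality in A3 holds, with some $\mu\in(0,L]$, on a set $\Theta$ that almost surely contains all the iterates.
\end{description}

The restriction $\mu\le L$ is automatic unless $V=V_\star$ on $\Theta$. Indeed, \eqref{eq:taylor} with $z=-\nabla V(\theta)/L$ gives $\|\nabla V\|^2\le2L(V-V_\star)$.

Under A3$'$ the accuracy of $g_k$ matters. For independent particles, it is controlled by the importance sampling bound of \citet[Theorem~2.1]{agapiou}, in the following vector form.

\begin{proposition}\label{prop:mse}
Assume A1(iii) and fix $\theta_0,\dots,\theta_k$. Form $g_k$ as in \eqref{eq:g} from $N$ independent copies of $(X_k,A_k)$. Then
\[
\E\|g_k-\nabla V(\theta_k)\|^2\le\frac{4G^2C_k}{N},
\qquad\text{where}\quad C_k=C_k(\theta_0,\dots,\theta_k)=\frac{\E[e^{2A_k}]}{(\E[e^{A_k}])^2}.
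\]
\end{proposition}

We prove this in Appendix~\ref{app:mse}. Its hypothesis can be enforced by a change to the algorithm. At iteration $k$, the \emph{regenerated scheme} runs $N$ new independent copies of \eqref{eq:jala} along $\theta_0,\dots,\theta_k$, without resampling, and then applies \eqref{eq:g}. This iteration costs $Nk$ Langevin steps instead of $N$.

\begin{theorem}\label{thm:local}
Suppose that A1(iii), A2 and A3$'$ hold for the regenerated scheme, that $0<\gamma\le1/L$, and that $\bar C=\sup_k\E[C_k(\theta_0,\dots,\theta_k)]$ is finite. Then, for every $k$,
\[
\E[V(\theta_k)-V_\star]\le(1-\gamma\mu)^k\delta_0+\frac{2G^2\bar C}{\mu N}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:local}, is the standard descent argument for inexact gradients; compare \citet{polyak}, \citet{karimi} and \citet{ajalloeian}. The next result shows that it does not extend to reused particles.

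\begin{proposition}\label{prop:counter}
There are a model and inputs for JALA-EM satisfying A1, A2 and A3$'$, with $L=\mu=1$ and $\gamma=1/4$, such that
\[
\E\|g_1-\nabla V(\theta_1)\|^2>\frac{4G^2C}{N}
\]
and \eqref{eq:main} fails at $k=2$, even with $G$ in place of $\|\nabla_\theta U\|_\infty$.
\end{proposition}

The construction is in Appendix~\ref{app:counter}. The same model satisfies the hypotheses of Theorem~\ref{thm:local}, so that theorem does cover nonconstant likelihoods.

\begin{remark}
Proposition~2 of \citet{cuin25} states the MSE bound under A1 alone. Proposition~\ref{prop:counter} shows that this bound is false for the iterates of JALA-EM, which is where the original proof applies it. It also shows that any proof of Theorem~\ref{thm:main} must use the P\L\ inequality away from the iterates, as \eqref{eq:ascent} does.
\end{remark}

\section{Conclusions}

The nonasymptotic bound for JALA-EM follows from one ascent step, because its assumptions leave room only for a constant marginal likelihood. Under a local P\L\ condition, a bound of the same form holds for regenerated particles, while the original bound can fail for reused ones.

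\medskip\noindent\textbf{Limitations and future work.} We prove no rate for unmodified JALA-EM with nonconstant $V$. Our counterexample is high-dimensional and oscillates rapidly in $\theta$, so it says little about the method on ordinary models. Assuming regularity of $\theta\mapsto\nabla_\theta U(\theta,x)$ and using the theory of adaptive sequential Monte Carlo \citep{beskos} is a possible route to such a rate.

\appendix

\section{Discussion and comparisons}

The original argument for Theorem~\ref{thm:main} has four stages. It represents $\nabla V$ through the Fisher and Jarzynski identities, and bounds the MSE of the self-normalised estimator. It then converts this bound into the ``biased ABC'' condition by Theorem~13 of \citet{zoo}, and applies their Theorem~4. In our proof of \eqref{eq:main}, display \eqref{eq:ascent} replaces all four stages.

The first two stages are carried out for a prescribed parameter sequence. In JALA-EM, the sequence is computed from the particles that are then used to estimate the gradient along it. Such feedback destroys independence, and it is also known to alter the Jarzynski equality \citep{sagawa}. Theorem~\ref{thm:local} follows the original strategy for a scheme in which the feedback is absent, with the last two stages reduced to a direct calculation.

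\section{Remaining proofs}

\subsection{Proof of Proposition~\ref{prop:jar}}\label{app:jar}

The transition density of $X_k$ is
\[
\beta_k(x,x')=(4\pi h)^{-d_x/2}\exp\big(-\|x'-x+h\nabla U_k(x)\|^2/(4h)\big).
\]
Expanding the square gives $e^{\alpha_k(x,x')-U_k(x)}\beta_k(x,x')=(4\pi h)^{-d_x/2}e^{-\|x-x'\|^2/(4h)}$. The right-hand side is symmetric in $(x,x')$ and does not depend on $k$. Hence
\[
e^{-U_k(x)}\beta_k(x,x')\,e^{\alpha_k(x,x')-\alpha_{k+1}(x',x)}=e^{-U_{k+1}(x')}\beta_{k+1}(x',x).
\]
The claim is clear for $k=0$. Suppose that it holds at time $k$ for all nonnegative functions, and let $\varphi\ge0$. Conditioning on $(X_k,A_k)$ and using the last identity, we obtain
\[
\E\big[\varphi(X_{k+1})e^{A_{k+1}}\big]
=\frac1{Z_0}\iint\varphi(x')\,e^{-U_{k+1}(x')}\beta_{k+1}(x',x)\,\md x\,\md x' .
\]
Since $\int\beta_{k+1}(x',x)\,\md x=1$, the induction is complete. Bounded $\varphi$ follow by linearity.\qed

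\subsection{Proof of Proposition~\ref{prop:mse}}\label{app:mse}

For $\|\theta-\theta_k\|\le1$ we have $\|\nabla_\theta e^{-U(\theta,x)}\|\le Ge^Ge^{-U_k(x)}$. We may therefore differentiate \eqref{eq:V} under the integral, which gives
\[
\nabla V(\theta_k)=\frac1{Z_k}\int\nabla_\theta U(\theta_k,x)\,e^{-U_k(x)}\,\md x .
\]
Put $W=e^{A_k}Z_0/Z_k$ and $F=\nabla_\theta U(\theta_k,X_k)$. By Proposition~\ref{prop:jar}, $\E[W]=1$, $\E[W^2]=C_k$ and $\E[WF]=\nabla V(\theta_k)$. Let a bar denote the average over the $N$ copies. Since $g_k\overline W=\overline{WF}$,
\[
g_k-\nabla V(\theta_k)=\big(\overline{WF}-\E[WF]\big)+g_k\big(1-\overline W\big).
\]
The copies are independent and $\|F\|,\|g_k\|\le G$, so each of the two terms has mean square at most $G^2C_k/N$. The triangle inequality in $L^2$ finishes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}

By \eqref{eq:taylor} and $\gamma L\le1$,
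\begin{align*}
V(\theta_{k+1})&\le V(\theta_k)-\gamma\langle\nabla V(\theta_k),g_k\rangle+\tfrac\gamma2\|g_k\|^2\\
&=V(\theta_k)-\tfrac\gamma2\|\nabla V(\theta_k)\|^2+\tfrac\gamma2\|g_k-\nabla V(\theta_k)\|^2 .
\end{align*}
Apply A3$'$ to the middle term. Apply Proposition~\ref{prop:mse}, conditionally on $\theta_0,\dots,\theta_k$, to the last term. With $\delta_k=\E[V(\theta_k)-V_\star]$, this gives
\[
\delta_{k+1}\le(1-\gamma\mu)\,\delta_k+2\gamma G^2\bar C/N .
\]
Since $0<\gamma\mu\le1$, iterating and summing the geometric series proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:counter}}\label{app:counter}

In our example, the first update stores the particles in the parameter and the second update detects them. This device is borrowed from lower bounds on the generalisation of full-batch gradient descent \citep{amir,schliserman}.

\medskip\noindent\textbf{Model.}
Let $N=10^5$, $x\in\R^m$ and $\theta=(t,u,v)\in\R\times\R^m\times\R$, where $m\ge2$ is chosen below. Take $h=m^{-2}$, $\gamma=1/4$ and $\theta_0=(1/10,0,0)$. Set the resampling threshold to $1$, so that resampling never occurs. With $r=\|\theta\|$, define
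\[
V(\theta)=
\begin{cases}
r^2/2,& r\le1,\\
1-(2-r)^2/2,&1\le r\le2,\\
1,& r\ge2.
\end{cases}
\]
The gradient is continuous with $\|\nabla V\|\le1$, and on each piece the Hessian has eigenvalues in $[-1,1]$. Thus A2 holds with $L=1$ and $V_\star=0$. The P\L\ inequality holds with $\mu=1$ on the unit ball $\Theta$.

Choose smooth functions $a,b:\R\to[0,1]$ with disjoint compact supports in $(0.06,1)$, such that $a=1$ near $1/10$ and $b=1$ near $3/40$. Let $f(x)=x/\sqrt{1+\|x\|^2}$ and
\[
\psi(\theta,x)=\varepsilon\,a(t)\sin\frac{\langle u,f(x)\rangle}{\varepsilon}
+\varepsilon\,b(t)\sin\frac v\varepsilon\,\sin\big(2\pi N\langle u,f(x)\rangle\big).
\]
Then $|\psi|\le\varepsilon$ and $\|\nabla_\theta\psi\|\le1+\varepsilon(\sup|a'|+\sup|b'|+2\pi N)$. Fix $\varepsilon\in(0,1/4]$ so small that the latter bound is at most $3/2$. With $\phi$ the standard Gaussian density on $\R^m$, define $U$ by
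\[
e^{-U(\theta,x)}=e^{-V(\theta)}\,\phi(x)\,\big(1+\psi(\theta,x)\big).
\]
Since $\psi$ is odd in $x$, \eqref{eq:V} holds. Assumption A1(ii) holds with $B$ the unit ball of $\R^m$. From $\nabla_\theta U=\nabla V-\nabla_\theta\psi/(1+\psi)$ we get A1(iii), with $\|\nabla_\theta U\|_\infty\le G\le3$.

\medskip\noindent\textbf{Iterates.}
At $\theta_0$ we have $\psi=0$ and $\nabla_\theta\psi=(0,f(x),0)$ for all $x$. Hence
\[
\theta_1=\big(\tfrac3{40},\tfrac14\bar f,0\big),\qquad\text{where}\quad\bar f=\frac1N\sum_{j=1}^Nf(X_0^j).
\]
At $\theta_1$ we again have $\psi=0$ for all $x$, and only the $v$-derivative of $\psi$ can be nonzero. Hence $g_1=\nabla V(\theta_1)-(0,0,S)$, where
\[
S=\sum_{i=1}^Nw_1^i\,\sin\Big(\frac\pi2\sum_{j=1}^N\big\langle f(X_0^j),f(X_1^i)\big\rangle\Big)\in[-1,1].
\]
It follows that $\theta_2=(\frac9{160},\frac3{16}\bar f,\frac14S)$. Since $9/160<0.06$, both $\psi$ and its gradient vanish from then on, and $\theta_{k+1}=\frac34\theta_k$ for $k\ge2$. All the iterates lie in $\Theta$, so A3$'$ holds.

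\medskip\noindent\textbf{Weights.}
Along the whole path, $U(\theta_k,x)=V(\theta_k)-\log\phi(x)$. Thus $X_{k+1}=(1-h)X_k+\sqrt{2h}\,\xi_{k+1}$, and the log-weights telescope:
\[
A_k=V(\theta_0)-V(\theta_k)+R_k,\qquad R_k=\tfrac h4\big(\|X_0\|^2-\|X_k\|^2\big).
\]
Proposition~\ref{prop:jar}, applied to the constant sequence of potentials $-\log\phi$, gives $\E[e^{R_k}]=1$. Also $\E[e^{2R_k}]\le\E[e^{h\|X_0\|^2/2}]=(1-h)^{-m/2}$. As $0\le V(\theta_k)\le1/2$, assumption A1(i) holds and
\[
C\le e\,(1-m^{-2})^{-m/2}\le3\qquad\text{for all large }m.
\]
These bounds are equally valid for the weights $A_k^i$ of the algorithm's own particles. The same calculations give A3$'$ and $\bar C\le3$ for the regenerated scheme.

\medskip\noindent\textbf{Failure of the bounds.}
Let $m\to\infty$ with $N$ fixed. By the law of large numbers, $\langle X_0^j,X_1^i\rangle/m\to\mathbf 1_{\{i=j\}}$ in probability, while $\|X_0^j\|^2/m\to1$ and $\|X_1^i\|^2/m\to1$. Therefore $\langle f(X_0^j),f(X_1^i)\rangle\to\mathbf 1_{\{i=j\}}$. Each of the $N$ sines in $S$ tends to $1$ in probability, and so does their convex combination $S$.

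Fix $m$ so large that $\E[S^2]\ge1/2$ and $C\le3$. Then
\[
\E\|g_1-\nabla V(\theta_1)\|^2=\E[S^2]\ge\frac12>\frac{108}{10^5}\ge\frac{4G^2C}N .
\]
Finally, $\E[V(\theta_2)-V_\star]\ge\E[S^2]/32\ge1/64$. The right-hand side of \eqref{eq:main}, even with $G$ in place of $\|\nabla_\theta U\|_\infty$, is at most
\[
\delta_0+\frac{6G^2C}N\le\frac1{200}+\frac{162}{10^5}<\frac1{64}.
\]
This proves the proposition.\qed

\end{document}
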